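# Optimal Dimension Reduction for Determinantal Point Processes via Matrix Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the feature dimension of a determinantal point process (DPP) can be reduced without changing its distribution. The standard guarantee for random projections, from 2012, uses $O(k^2\log(n/\delta)/\varepsilon^2)$ dimensions to approximate a $k$-DPP on $n$ items within total variation distance $\varepsilon$, with probability $1-\delta$. We show that the optimal dimension is $\Theta((k+\log(1/\delta))/\varepsilon^2)$, with no dependence on $n$ or on the spectrum. No low-rank kernel can improve on the term $k/\varepsilon^2$, even if it is chosen with full knowledge of the data. The same rank is necessary and sufficient for DPPs of expected size $k$. We also give a two-pass sampler that gets the probability of *every* set right to a factor $1\pm\varepsilon$, using only $O(k\log^2(1/\varepsilon))$ sketched features. Our starting point is the observation of Sharan, Gopalan and Wieder that very small sketches preserve leverage scores on average.

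## 1 Introduction

Choosing a small and varied subset of a large collection is a recurring task in machine learning. A news service, for example, may want ten stories that together cover the day's events. The items are the rows of a matrix $A\in\mathbb R^{n\times d}$, and both dimensions can be large. There may be a feature for every word. If the items are structured objects, such as paths through a document graph, then $n$ is exponential in their length. To be useful here, a compressed representation of $A$ should meet two requirements:

1. It should have few features, ideally a number that depends on neither $n$ nor $d$.
2. It should come from a linear map chosen without looking at the items, since they may arrive in a stream or be too many to list.

We consider the $k$-DPP, which picks a set of $k$ rows with probability proportional to the squared volume they span. This is a standard model of diversity in summarization and recommendation [1, 2, 3]. Under the name volume sampling, it is also a basic tool for low-rank approximation and regression [4, 5]. The usual algorithms diagonalize either the $n\times n$ kernel $AA^T$ or the $d\times d$ covariance matrix $A^TA$.

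When both matrices are too large, the standard remedy is to replace $A$ by $AR$, for a random $R\in\mathbb R^{d\times\ell}$. Gillenwater, Kulesza and Taskar [2] (see also [1, Section 3.4]) proved that with probability $1-\delta$ this changes the $k$-DPP by at most $\varepsilon$ in total variation, for
$$\ell=O\big(k^2\log(n/\delta)/\varepsilon^2\big).$$
Their proof preserves the volume of every one of the $\binom nk$ sets, using a theorem of Magen and Zouzias [6]. To our knowledge this bound has not been improved. How many features does a DPP really need?

### 1.1 Our Results

We determine this number up to a constant factor. The idea comes from work of Sharan, Gopalan and Wieder [7] on anomaly detection. They showed that a sketch of size independent of $n$ and $d$ preserves rank-$k$ leverage scores, provided that accuracy is required only on average over the rows. Those scores are the inclusion probabilities of a DPP. We apply the same relaxation to entire subsets, averaging with respect to the DPP itself.

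**Average-case guarantees with $O(k)$ features:** A Gaussian sketch with $\ell=O((k+\log(1/\delta))/\varepsilon^2)$ preserves any given $k$-DPP in total variation. For constant $\delta$, this improves on [2] by a factor of $k\log n$. The bound $O(k/\varepsilon^2)$ for the expected error also holds for pseudorandom sign matrices, and for DPPs of variable size.

**A matching lower bound:** One might expect to do better by looking at the data, as PCA and the Nyström method do. In the worst case this is impossible. Some $k$-DPPs are $\varepsilon$-far from *every* DPP whose kernel has rank at most $ck/\varepsilon^2$. For oblivious sketches, the term $\log(1/\delta)/\varepsilon^2$ is necessary too.

**Pointwise guarantees from fresh sketches:** The lower bound concerns a single kernel. A sampler that draws new sketches for each sample can be far more accurate. With $O(k\log^2(1/\varepsilon))$ sketched features and two passes, we output every set with the correct probability up to a factor $1\pm\varepsilon$. The sketching algorithm of Deshpande and Rademacher [4] for this task uses $O(k^2\log n/\varepsilon^2)$ features.

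**Technical contributions.** The analysis in [7] converts an operator norm bound into an average error bound at the cost of a factor of the rank. For volumes this route leads to $\ell\approx k^3/\varepsilon^2$. We avoid the loss with two perturbation bounds for determinants. The first controls the second moment of one sketched volume. The second shows that the sensitivity of the whole distribution to the sketch does not grow with $k$. For the lower bound, we extract $\Omega(k)$ bits from a sample. These bits are biased under the true DPP, and exactly uniform under the given low-rank one.

**Outline.** Section 2 gives definitions, Section 3 states the algorithms and theorems, and Section 4 discusses earlier work. Section 5 proves the perturbation bounds. Sections 6 and 7 derive the average-case and pointwise guarantees from them. The lower bounds are proved in Appendix A.

## 2 Notation and Setup

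We write $a_{(i)}\in\mathbb R^d$ for the $i$th row of $A$, and $A_S$ for the submatrix of rows indexed by $S\subseteq[n]$. For a square matrix $M$, let $e_k(M)$ be the sum of its $k\times k$ principal minors. This equals the $k$th elementary symmetric polynomial of its eigenvalues, so $e_k(AA^T)=e_k(A^TA)$. We write $(\ell)_s=\ell(\ell-1)\cdots(\ell-s+1)$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. The total variation distance is $d_{TV}(P,Q)=\frac12\sum_S|P(S)-Q(S)|$.

For $2\le k\le\operatorname{rank}(A)$, the *$k$-DPP* of $A$ is the distribution on $k$-element sets given by
$$P^k_A(S)=\frac{\det(A_SA_S^T)}{e_k(A^TA)}.$$
It does not change when $A$ is rescaled. If a sketch has rank less than $k$, we count its error as $1$. The *DPP* (or L-ensemble) of $A\neq0$ is the distribution on all subsets given by
$$P_A(S)=\frac{\det(A_SA_S^T)}{\det(I+A^TA)}.$$
Under $P_A$, the size $|S|$ is a sum of independent Bernoulli variables [1]. Hence $\operatorname{Var}|S|\le\mathbb E|S|$, and also $\mathbb E|S|\le\operatorname{tr}(AA^T)$.

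**Assumptions.** We need no spectral gap or spectral decay in $A$. Our only assumption concerns the sketch.

**Assumption 1.** For $\kappa\ge1$, a random matrix $R\in\mathbb R^{d\times\ell}$ is *$\kappa$-regular* if its columns are independent copies of a vector $g$ that satisfies
$$\mathbb E\,gg^T=I,\qquad \operatorname{Var}(g^T\Pi g)\le\kappa\operatorname{rank}(\Pi)\quad\text{for every orthogonal projection }\Pi .$$

A standard Gaussian matrix is $2$-regular. So is a matrix whose columns each consist of $4$-wise independent uniform signs, since the variance is then $2\sum_{a\ne b}\Pi_{ab}^2\le2\operatorname{rank}(\Pi)$.

**Setup.** The rows of $A$ arrive in a stream, which may be read twice. We assume exact real arithmetic and measure space in words. Gaussian matrices are read from a random tape that is not charged to the working space.

## 3 Guarantees for DPPs via Sketching

**Average-case guarantees from a single sketch.** Algorithm 1 has the same two-pass form as the random projection algorithm of [7]. Its output is an exact sample from $P^k_{AR}$ (Lemma 8), and it uses $O(\ell^2)$ words.

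> **Algorithm 1: Sampling from a sketched $k$-DPP**
>
> **Input:** $k$, and a matrix $R\in\mathbb R^{d\times\ell}$.
>
> **First pass:** Compute $C=\sum_ix_ix_i^T$, where $x_i=R^Ta_{(i)}$.
>
> **Second pass:** Start with $T=\emptyset$. While $|T|<k$, do the following for the next row $i$.
> - Let $j=k-|T|$, and let $\Pi$ project onto the orthogonal complement of $\{x_t:t\in T\}$.
> - With probability $1-e_j(\Pi(C-x_ix_i^T)\Pi)/e_j(\Pi C\Pi)$, add $i$ to $T$ and store $x_i$.
> - Set $C\leftarrow C-x_ix_i^T$.
>
> **Output:** $T$.

**Theorem 1.** *Let $A\in\mathbb R^{n\times d}$ and $2\le k\le\operatorname{rank}(A)$.*

*(a) If $R$ is $\kappa$-regular, then $\mathbb E\,d_{TV}(P_A^k,P^k_{AR})\le2\sqrt{\kappa k/\ell}$.*

*(b) There is an absolute constant $C_0$ with the following property. If $\varepsilon,\delta\in(0,1)$, $R$ is standard Gaussian, and $\ell\ge C_0(k+\log(1/\delta))/\varepsilon^2$, then $d_{TV}(P_A^k,P^k_{AR})\le\varepsilon$ with probability at least $1-\delta$.*

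A good sketch is a model that can be reused. It gives the probability of every event, including every marginal, to within $\varepsilon$.

The proof of part (a) gives two extensions. First, it needs only $2k$-wise independence of the columns. A suitable sign matrix can therefore be generated from a seed of $O(k\log(d\ell))$ bits [8], and Algorithm 1 needs no random tape. Second, it applies to any distribution on $k$-sets proportional to $w(S)\det(A_SA_S^T)$ with fixed weights $w\ge0$. This includes DPPs with partition or fairness constraints.

For DPPs of variable size, the scale of the sketch matters. We normalize by $\ell-k$ in place of the usual $\ell$.

**Theorem 2.** *Let $k=\lceil\mathbb E_{S\sim P_A}|S|\rceil$, let $R$ be $\kappa$-regular with $\ell\ge2k$, and let $\tilde A=AR/\sqrt{\ell-k}$. Then $\mathbb E\,d_{TV}(P_A,P_{\tilde A})\le6\sqrt{\kappa k/\ell}$.*

In particular, each of these DPPs is within $\varepsilon$ of one whose kernel has rank $O(k/\varepsilon^2)$. The next theorem shows that this rank is optimal. Call a distribution $Q$ on subsets of $[n]$ a *rank-$\ell$ model* if
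$$Q(S)=c_{|S|}\det(\tilde L_{S,S})$$
for some numbers $c_0,\dots,c_n$ and some real matrix $\tilde L$ of rank at most $\ell$. The matrix need not be symmetric. Both $k$-DPPs and DPPs with $\ell$ features are rank-$\ell$ models.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge2$ and $\varepsilon,\delta\in(0,c)$.*

*(a) For some $A$ with $O(k^3/\varepsilon^4)$ rows, $P^k_A$ is at distance at least $\varepsilon$ from every model of rank at most $ck/\varepsilon^2$. The same holds for some DPP $P_A$ of expected size at most $k$.*

*(b) Let $d$ be large enough in terms of $k,\varepsilon,\delta$. Suppose a random $R\in\mathbb R^{d\times\ell}$ satisfies $\Pr[d_{TV}(P^k_A,P^k_{AR})\le\varepsilon]\ge1-\delta$ for every $A$ of rank at least $k$. Then $\ell\ge c(k+\log(1/\delta))/\varepsilon^2$.*

**Pointwise guarantees from several sketches.** The determinants of a sketch are unbiased up to a known factor. When we average over $R$, the only bias comes from dividing by the random normalizing constant. Algorithm 2 removes almost all of it by rejection sampling.

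> **Algorithm 2: High-accuracy sampling from a $k$-DPP**
>
> **Input:** $k$, and an integer $p$. Set $\ell=100pk$ and $t=5p$. Draw independent standard Gaussian matrices $R_0,\dots,R_t\in\mathbb R^{d\times\ell}$.
>
> **First pass:** Compute $C_j=(AR_j)^T(AR_j)$ for $0\le j\le t$.
>
> **Selection:** Accept each $j\ge1$ independently with probability $\min\{1,\,e_k(C_j)/(4e_k(C_0))\}$. Let $J$ be the first accepted index, or $0$ if there is none.
>
> **Second pass:** Run the second pass of Algorithm 1 with $R_J$ and $C_J$.

**Theorem 4.** *For $\varepsilon\in(0,1/2)$, there is $p=O(\log(1/\varepsilon))$ such that the output $T$ of Algorithm 2 satisfies*
$$(1-\varepsilon)P^k_A(S)\le\Pr[T=S]\le(1+\varepsilon)P_A^k(S)\qquad\text{for every }S.$$
*The algorithm uses $O(k^2\log^3(1/\varepsilon))$ words. It runs in time $O(\operatorname{nnz}(A)\,k\log^2(1/\varepsilon)+nk^3\log^3(1/\varepsilon))$, where $\operatorname{nnz}(A)$ is the number of nonzero entries of $A$.*

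The probability here includes the choice of the sketches. The output law is thus a mixture of infinitely many low-rank models, and Theorem 3 does not apply to it.

## 4 Related Work

The closest results are those of [2] and [4], which both rest on the uniform volume preservation theorem of [6]. Other approximations of DPPs use the Nyström method [9], random Fourier features [10] or coresets [11]. Their accuracy depends on the spectrum or the cluster structure of the data. Intermediate sampling [12] reduces the number of items, and its cost is polynomial in $d$. Markov chain samplers [13] access the data in many adaptive rounds and do not produce a compressed model. Projection dimensions independent of $n$ are also known for clustering and subspace approximation [14, 15], where the quantity preserved is a cost.

Besides the average-case viewpoint, we take from [7] the two-pass design and the use of pseudorandom sketches. Their theorem concerns the scores of single rows and requires a spectral gap, so it does not imply ours.

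Several other ingredients have precedents. The mean of a random Gram determinant is classical [16], and Dembo [17] computed its second moment for independent entries. The normalization by $\ell-k$ appears in work on inversion bias [18]. Rejection sampling with a determinant is used in [12] for samples of rows. Our concentration proof uses the interpolation of Maurey and Pisier [19]. The lower bound counts sign patterns as Alon, Frankl and Rödl [20] do, and it combines dual witnesses in a way familiar from communication complexity [21].

## 5 Determinant Perturbation Bounds

### 5.1 Preliminaries

Suppose the rows of $A_S$ are linearly independent and $s=|S|\le\ell$. Let the columns of $U_S\in\mathbb R^{d\times s}$ be an orthonormal basis of their span, and define
$$Y_S=\frac{\det(U_S^TRR^TU_S)}{(\ell)_s},\qquad Y_\emptyset=1 .$$
Since $A_S$ is a square matrix times $U_S^T$, we have
$$\det(A_SRR^TA_S^T)=(\ell)_s\,Y_S\,\det(A_SA_S^T).\tag{1}$$
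Sets of dependent rows have volume zero both before and after sketching, so we ignore them.

When discussing $k$-DPPs, we write $P=P^k_A$ and $P_R=P^k_{AR}$, and let $\mathcal S$ be the support of $P$. By (1),
$$P_R(S)=P(S)\frac{Y_S}{Z},\qquad\text{where}\quad Z=\mathbb E_{S\sim P}\,Y_S=\frac{e_k(R^TA^TAR)}{(\ell)_k\,e_k(A^TA)}.\tag{2}$$

We use two known results.

**Lemma 1 (Marcus and Lopes [22]).** *The function $M\mapsto e_k(M)^{1/k}$ is concave on positive semidefinite matrices.*

**Lemma 2 ([23, Proposition 10.4]).** *Let $\sigma$ be the smallest singular value of a $k\times\ell$ standard Gaussian matrix, where $k\ge2$ and $\ell\ge k+4$. For every $u\ge1$,*
$$\Pr\Big[\sigma^{-1}\ge\frac{e\sqrt\ell}{\ell-k+1}\,u\Big]\le u^{-(\ell-k+1)}.$$

### 5.2 Perturbation Bounds

We begin with a single volume.

**Lemma 3.** *If $R$ is $\kappa$-regular and $s=|S|\le\ell$, then*
$$\mathbb EY_S=1,\qquad\mathbb EY_S^2\le\prod_{j=0}^{s-1}\Big(1+\frac\kappa{\ell-j}\Big).$$
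*Consequently $\mathbb E|Y_S-1|\le3\sqrt{\kappa s/\ell}$. If $\ell\ge2\kappa s$, the constant $3$ can be replaced by $2$.*

*Proof.* Let $\psi_1,\dots,\psi_\ell\in\mathbb R^s$ be the columns of $U_S^TR$. For $I\subseteq[\ell]$, let $V_I$ be the Gram determinant of $\{\psi_j:j\in I\}$. By Cauchy–Binet,
$$(\ell)_sY_S=\sum_{|J|=s}V_J .$$

Adding a new vector to $j$ linearly independent vectors multiplies their Gram determinant by its squared distance from their span. Given those vectors, this factor is $g^T\Pi g$ for a projection $\Pi$ of rank $s-j$. Its mean is $s-j$, and its second moment is at most $(s-j)(s-j+\kappa)$. A Gram determinant that is zero stays zero. So for $I\subseteq J$ with $|I|=i$ and $|J|=s$,
$$\mathbb E[V_J\mid\psi_j,\ j\in I]=(s-i)!\,V_I,\qquad\mathbb EV_I^2\le\prod_{j<i}(s-j)(s-j+\kappa).$$
Taking $I=\emptyset$ gives $\mathbb EV_J=s!$, and hence $\mathbb EY_S=1$.

Now let $J,J'$ be $s$-sets with $|J\cap J'|=i$. Given the shared vectors, $V_J$ and $V_{J'}$ are independent. Therefore
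$$\mathbb EV_JV_{J'}\le(s!)^2\prod_{j<i}\frac{s-j+\kappa}{s-j}=(s!)^2\binom{s+\kappa}{i}\Big/\binom si .$$
There are $\binom\ell s\binom si\binom{\ell-s}{s-i}$ such pairs. Vandermonde's identity, which holds for real $\kappa$, now gives
$$\mathbb EY_S^2\le\binom\ell s^{-1}\sum_{i=0}^s\binom{s+\kappa}i\binom{\ell-s}{s-i}=\binom{\ell+\kappa}s\Big/\binom\ell s .$$
This is the stated product. Note that each expectation involved at most $2s$ columns.

If $\ell\ge2\kappa s$, the product is at most $\exp(2\kappa s/\ell)\le1+4\kappa s/\ell$. Hence $\mathbb E|Y_S-1|\le2\sqrt{\kappa s/\ell}$. Otherwise, $\mathbb E|Y_S-1|\le2\le3\sqrt{\kappa s/\ell}$. ∎

For Gaussian sketches we also control higher moments and negative moments.

**Lemma 4.** *Let $R$ be standard Gaussian with $\ell\ge100k$, and let $S\in\mathcal S$. For every integer $1\le p\le\ell/8$, each of $\mathbb EY_S^{p}$, $\mathbb EY_S^{-p}$, $\mathbb EZ^{p}$ and $\mathbb EZ^{-p}$ is at most $\exp(8p^2k/\ell)$. In particular, $\|Y_S\|_2\le2$ and $\|Y_S/Z\|_2\le2$.*

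*Proof.* Apply Gram–Schmidt to the rows of $U_S^TR$. This writes $Y_S$ as a product of $k$ independent variables $\chi^2_\nu/\nu$, with $\nu=\ell,\dots,\ell-k+1$. For each of these $2p/\nu\le1/2$, so
$$\mathbb E(\chi_\nu^2/\nu)^p=\prod_{j=0}^{p-1}\Big(1+\frac{2j}\nu\Big)\le e^{p^2/\nu},\qquad\mathbb E(\chi^2_\nu/\nu)^{-p}=\prod_{j=1}^p\Big(1-\frac{2j}\nu\Big)^{-1}\le e^{4p^2/\nu}.$$
Since $\nu\ge\ell/2$, the bounds for $Y_S$ follow. They pass to the average $Z$ by Jensen's inequality. Finally, $\|Y_S\|_2\le e^{16k/\ell}\le2$ and $\|Y_S/Z\|_2\le\|Y_S\|_4\|Z^{-1}\|_4\le e^{64k/\ell}\le2$. ∎

The next lemma concerns all the volumes together. To first order, perturbing $M$ in direction $N$ changes $\log\det(A_SMA_S^T)$ by the trace of a $k\times k$ matrix $H_S$. Its square can be as large as $k\|H_S\|_F^2$. However, only the variation of the trace across sets affects the distribution, and the variance does not carry the factor $k$.

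**Lemma 5.** *Let $M\succeq0$ be such that $M_S=U_S^TMU_S$ is invertible for all $S\in\mathcal S$. Let $N$ be symmetric, and put $H_S=M_S^{-1/2}U_S^TNU_SM_S^{-1/2}$. If $S\in\mathcal S$ is drawn with probability proportional to $\det(A_SMA_S^T)$, then*
$$\operatorname{Var}(\operatorname{tr}H_S)\le\mathbb E\|H_S\|_F^2 .$$

*Proof.* Let $F(t)=e_k(A(M+tN)A^T)$. If $M$ is positive definite, Lemma 1 shows that $\log F$ is concave near $0$. Thus
$$F(0)F''(0)\le F'(0)^2 .$$
Both sides are polynomials in $M$, so the inequality holds for all $M\succeq0$. Expanding $F$ into principal minors gives
$$\frac{F(t)}{F(0)}=\mathbb E\det(I+tH_S)=1+t\,\mathbb E\operatorname{tr}H_S+\frac{t^2}2\,\mathbb E\big[(\operatorname{tr}H_S)^2-\|H_S\|_F^2\big]+O(t^3).$$
Hence $\mathbb E(\operatorname{tr}H_S)^2-\mathbb E\|H_S\|_F^2\le(\mathbb E\operatorname{tr}H_S)^2$, as claimed. ∎

We use this to bound the sensitivity of $P_R$ to $R$. Let $\sigma_S$ be the smallest singular value of $U_S^TR$, and let $\partial_\Delta$ denote the derivative with respect to $R$ in direction $\Delta$.

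**Lemma 6.** *If $\sigma_S>0$ for all $S\in\mathcal S$, then for every $\Delta\in\mathbb R^{d\times\ell}$,*
$$\frac12\sum_S|\partial_\Delta P_R(S)|\le\|\Delta\|_F\,\big(\mathbb E_{S\sim P_R}\,\sigma_S^{-2}\big)^{1/2}.$$

*Proof.* Take $M=RR^T$ and $N=R\Delta^T+\Delta R^T$ in Lemma 5. Then $\partial_\Delta\log Y_S=\operatorname{tr}H_S$, so
$$\partial_\Delta P_R(S)=P_R(S)\big(\operatorname{tr}H_S-\mathbb E_{S'\sim P_R}\operatorname{tr}H_{S'}\big).$$
By Cauchy–Schwarz and Lemma 5,
$$\sum_S|\partial_\Delta P_R(S)|\le\big(\mathbb E_{S\sim P_R}\|H_S\|_F^2\big)^{1/2}.$$
The matrix $H_S$ is the sum of $(M_S^{-1/2}U_S^TR)\,\Delta^TU_SM_S^{-1/2}$ and its transpose. The factor in parentheses has orthonormal rows, and $\|M_S^{-1/2}\|=1/\sigma_S$. Hence $\|H_S\|_F\le2\|\Delta\|_F/\sigma_S$. ∎

## 6 Average-case Guarantees for DPPs

### 6.1 The Expected Error

The next lemma shows that volumes need only be accurate on average. This is what removes the dependence on $n$.

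**Lemma 7.** *Let $\mu$ be a distribution, and let $\tilde\mu(S)$ be proportional to $\mu(S)y_S$, where $y_S\ge0$. Then $d_{TV}(\mu,\tilde\mu)\le\mathbb E_{S\sim\mu}|y_S-1|$.*

*Proof.* Let $z=\mathbb E_\mu y_S$. If $z=0$, the right side is $1$, which agrees with our convention. Otherwise,
$$2d_{TV}(\mu,\tilde\mu)=\mathbb E_\mu\Big|\frac{y_S}z-1\Big|\le\mathbb E_\mu\Big|\frac{y_S}z-y_S\Big|+\mathbb E_\mu|y_S-1|=|1-z|+\mathbb E_\mu|y_S-1|.$$
Finally, $|1-z|\le\mathbb E_\mu|y_S-1|$. ∎

*Proof of Theorem 1(a).* If $\ell<2\kappa k$, the bound exceeds $1$. Otherwise, (2) and Lemmas 7 and 3 give
$$\mathbb E_R\,d_{TV}(P,P_R)\le\mathbb E_{S\sim P}\,\mathbb E_R|Y_S-1|\le2\sqrt{\kappa k/\ell}.\qquad∎$$

*Proof of Theorem 2.* Let $\beta_s=(\ell)_s/(\ell-k)^s$ and $\gamma_s=\beta_s/\beta_k$. For $|S|>\ell$ we have $\gamma_{|S|}=0$, and we set $Y_S=1$. By (1), $P_{\tilde A}(S)$ is proportional to $P_A(S)\gamma_{|S|}Y_S$. We have
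$$\gamma_s=\prod_{i=0}^{s-k-1}\Big(1-\frac i{\ell-k}\Big)\ \text{ for }k\le s\le\ell,\qquad\gamma_s=\prod_{i=1}^{k-s}\Big(1+\frac i{\ell-k}\Big)^{-1}\ \text{ for }s<k.$$
Each product has $|s-k|$ factors. Each factor lies in $[0,1]$ and is at least $1-|s-k|/(\ell-k)$. Hence
$$0\le1-\gamma_s\le\frac{(s-k)^2}{\ell-k}.$$
This also holds for $s>\ell$, where the right side exceeds $1$. Moreover,
$$\mathbb E(|S|-k)^2\le\operatorname{Var}|S|+1\le2k .$$
By Lemmas 7 and 3 and Jensen's inequality,
$$\mathbb E\,d_{TV}(P_A,P_{\tilde A})\le\mathbb E|Y_S-1|+\mathbb E(1-\gamma_{|S|})\le3\sqrt{\frac{\kappa k}\ell}+\frac{4k}\ell\le6\sqrt{\frac{\kappa k}\ell}.\qquad∎$$

### 6.2 High-probability Guarantees for Gaussian Sketches

*Proof of Theorem 1(b).* Let $f(R)=d_{TV}(P,P_R)$ and $p=\max\{2,\log(1/\delta)\}$. For large $C_0$ we have $\ell\ge100k$ and $p\le\ell/8$. Define
$$\Gamma(R)=\frac12\sum_S\operatorname{sgn}\big(P_R(S)-P(S)\big)\,\nabla_RP_R(S).$$

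We first bound the moments of $\|\Gamma(R)\|_F$. By Lemma 2, $\Pr[\sigma_S^{-1}\ge6u/\sqrt\ell\,]\le u^{-\ell/2}$ for $u\ge1$. Integrating this tail gives
$$\mathbb E\sigma_S^{-2p}\le\Big(1+\frac{2p}{\ell/2-2p}\Big)\Big(\frac6{\sqrt\ell}\Big)^{2p}\le2\Big(\frac6{\sqrt\ell}\Big)^{2p}.$$
Lemma 6 gives $\|\Gamma(R)\|_F^2\le\mathbb E_{S\sim P_R}\sigma_S^{-2}$ almost surely. We apply Jensen's inequality, then (2), then Cauchy–Schwarz with Lemma 4:
$$\mathbb E\|\Gamma(R)\|_F^p\le\mathbb E_R\,\mathbb E_{S\sim P_R}\sigma_S^{-p}=\mathbb E_{S\sim P}\,\mathbb E_R\Big[\frac{Y_S}Z\,\sigma_S^{-p}\Big]\le2\sqrt2\,\Big(\frac6{\sqrt\ell}\Big)^p.\tag{3}$$

Let $R'$ be an independent copy of $R$, and put $R_\theta=R\sin\theta+R'\cos\theta$. For each $\theta$, the matrix $R_\theta$ and its derivative $\dot R_\theta$ are independent standard Gaussian matrices.

Almost surely, each $Y_S$ along this path is a nonzero trigonometric polynomial in $\theta$. So $P_{R_\theta}(S)$ is a bounded ratio of trigonometric polynomials, and it extends analytically across the finitely many zeros of its denominator. It follows that
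$$f(R)-f(R')=\int_0^{\pi/2}\langle\Gamma(R_\theta),\dot R_\theta\rangle\,d\theta .$$
Given $R_\theta$, the integrand is a centered Gaussian with standard deviation $\|\Gamma(R_\theta)\|_F$. A standard Gaussian has $p$-norm at most $\sqrt p$. So Minkowski's inequality and (3) give
$$\|f-\mathbb Ef\|_p\le\|f(R)-f(R')\|_p\le\frac\pi2\,\sqrt p\,(2\sqrt2)^{1/p}\,\frac6{\sqrt\ell}\le16\sqrt{p/\ell}.$$
By Markov's inequality and part (a), with probability at least $1-e^{-p}\ge1-\delta$,
$$f(R)\le2\sqrt{2k/\ell}+16e\sqrt{p/\ell}.$$
This is at most $\varepsilon$ for large $C_0$. ∎

## 7 Pointwise Guarantees for DPPs

We first check that the second pass is exact.

**Lemma 8.** *If $AR$ has rank at least $k$, the output of Algorithm 1 has law $P_R$.*

*Proof.* Consider the moment when row $i$ arrives. Then $C$ is the sum of $x_hx_h^T$ over row $i$ and all later rows. Let $v$ be the Gram determinant of $\{x_t:t\in T\}$.

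For a set $T'$ of remaining rows, the Gram determinant of the sketched rows in $T\cup T'$ equals $v$ times that of $\{\Pi x_h:h\in T'\}$. So the $k$-sets consistent with the decisions made so far have total weight $v\,e_j(\Pi C\Pi)$. Those that omit $i$ have total weight $v\,e_j(\Pi(C-x_ix_i^T)\Pi)$. Each decision is therefore made with its conditional probability under $P_R$. ∎

*Proof of Theorem 4.* Sets outside $\mathcal S$ are never output, so fix $S\in\mathcal S$. Write $Y_{S,j}$ and $Z_j$ for the quantities in (2) that belong to $R_j$. Note that $e_k(C_j)/e_k(C_0)=Z_j/Z_0$. By Lemma 8,
$$\frac{\Pr[T=S]}{P(S)}=\sum_{j=0}^t\mathbb E\Big[\mathbf 1\{J=j\}\,\frac{Y_{S,j}}{Z_j}\Big].\tag{4}$$
Let $\eta=e^{-p/4}$, and take $p$ large enough that $\eta\le1/10$. By Lemma 4 and Markov's inequality, each of $\Pr[Z>2]$ and $\Pr[Z<1/2]$ is at most $2^{-p}e^{0.08p}\le\eta^2$.

Condition on $R_0$, and suppose first that $z=Z_0$ lies in $[1/2,2]$. For an independent sketch, define
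$$a=\mathbb E\min\Big\{1,\frac Z{4z}\Big\},\qquad b_S=\mathbb E\Big[\min\Big\{1,\frac Z{4z}\Big\}\frac{Y_S}Z\Big].$$
Then $4z\,b_S=\mathbb E[Y_S\min\{4z/Z,1\}]$. The minimum equals $1$ unless $Z>2$. Since $\mathbb EY_S=1$ and $\mathbb E[Y_S\mathbf 1\{Z>2\}]\le2\eta$, we get
$$1-2\eta\le4z\,b_S\le1 .$$
As $a=\mathbb E_{S'\sim P}\,b_{S'}$, the same bounds hold for $4za$. In particular $a\ge1/10$, and so $(1-a)^t\le\eta^2$. The conditional contribution to (4) of the terms $j\ge1$ is
$$\sum_{j=1}^t(1-a)^{j-1}b_S=\frac{b_S}a\big(1-(1-a)^t\big)=1\pm O(\eta).$$

The event $Z_0\notin[1/2,2]$ has probability at most $2\eta^2$. On this event, each term with $j\ge1$ has conditional expectation at most $\|Y_S/Z\|_2\le2$. Together they contribute at most $4t\eta^2=O(\eta)$.

Finally, $\Pr[J=0]\le3\eta^2$. By Cauchy–Schwarz, the term $j=0$ is at most $2\sqrt3\,\eta$. So (4) equals $1\pm O(\eta)$, which lies within $1\pm\varepsilon$ for a suitable $p=O(\log(1/\varepsilon))$.

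The algorithm stores $t+1$ matrices of size $\ell\times\ell$. Sketching takes time $O(\operatorname{nnz}(A)\,t\ell)$. Each row costs a further $O(t\ell^2)$ operations in the first pass, and $O(\ell^3)$ in the second for the characteristic polynomials. ∎

## 8 Conclusion

Requiring volumes to be accurate only on average gives the optimal sketch size for $k$-DPPs. In the worst case, an oblivious projection is as good as any low-rank kernel, up to a constant factor. Our additive dependence on $\log(1/\delta)$, and our pointwise sampler, are proved only for Gaussian sketches and fixed $k$. Extending them to sparse or pseudorandom sketches is a natural next step.

## Appendix A: Lower Bounds

We prove Theorem 3. The argument uses one property of low-rank models: with the other items fixed, the probability of a set is a quadratic polynomial in a short vector that describes the remaining item. We first find a sign matrix that such polynomials cannot fit. We then plant it in the pairwise volumes of $\Theta(k)$ orthogonal blocks.

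### A.1 Two Lemmas

We use Warren's theorem [24] in the form given in [25]. If $s\ge v$, then $s$ real polynomials of degree at most $r$ in $v$ variables take at most $(8ers/v)^v$ sign patterns in $\{-,0,+\}^s$.

**Lemma 9.** *There is a constant $\alpha\in(0,1/16]$ such that, for every integer $D\ge1/\alpha$ and $N=D^2$, some $X\in\{\pm1\}^{N\times D}$ has the following property. For all $m\le\alpha D$ and all $w_1,\dots,w_N\in\mathbb R^m$, there is $\phi\in[-1,1]^{N\times D}$ with*
$$\sum_{i,j}\phi_{ij}X_{ij}\ge\frac{ND}4,\tag{5}$$
$$\sum_i\phi_{ij}\,q(w_i)=0\quad\text{for every }j\text{ and every polynomial }q\text{ of degree at most }2.\tag{6}$$

*Proof.* By padding with zeros, we may take $m=\lfloor\alpha D\rfloor\ge1$. Consider the matrices $(q_j(w_i))_{i,j}$, where $q_1,\dots,q_D$ have degree at most $2$. Their $s=ND=D^3$ entries are polynomials of degree at most $3$ in the coordinates of the $w_i$ and the coefficients of the $q_j$. The number of variables is at most
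$$Nm+D(m+1)^2\le2\alpha s .$$
So these matrices have at most $(12e/\alpha)^{2\alpha s}$ sign patterns. For small $\alpha$, this is less than $e^{s/8}$.

By Hoeffding's inequality, a uniformly random $X$ agrees with a given pattern in more than $3s/4$ entries with probability at most $e^{-s/8}$. Hence some $X$ disagrees with every pattern in at least $s/4$ entries. At each such entry, $|X_{ij}-q_j(w_i)|\ge1$.

Now fix $w_1,\dots,w_N$. As the $q_j$ vary, the matrices $(q_j(w_i))$ form a linear subspace. Its entrywise $\ell_1$ distance from $X$ is at least $s/4$. By $\ell_1$–$\ell_\infty$ duality, there is a matrix $\phi$ with entries in $[-1,1]$ that is orthogonal to this subspace and satisfies (5). Orthogonality is exactly (6). ∎

We also need a standard estimate for biased coins.

**Lemma 10.** *Let $\xi_1,\dots,\xi_g$ be independent signs, each with mean at most $-\eta<0$. Their joint law is at distance at least $\min\{1,\eta\sqrt g\}/(2\pi)$ from uniform.*

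*Proof.* Let $\theta=g^{-1/2}$ and $\eta'=\min\{\eta,\theta\}$. Negate each sign, and replace it by a uniform sign with a suitable probability, so that its mean becomes $\eta'$. This operation preserves the uniform law and cannot increase the distance.

The function $\sin(\theta\sum_b\xi_b)$ has mean zero under the uniform law. Under the biased law, its mean is the imaginary part of $(\cos\theta+\mathrm i\eta'\sin\theta)^g$. This number has modulus at least $\cos^g\theta\ge1/2$. Its argument $g\arctan(\eta'\tan\theta)$ lies between $\eta'\sqrt g$ and $\tan1<\pi/2$. So the mean is at least $\eta'\sqrt g/\pi$, and the distance is at least half of that. ∎

### A.2 Proof of Theorem 3(a)

**The construction.** Fix $D\ge1/\alpha\ge16$, and take $X$ from Lemma 9. Let $X_i$ be its $i$th row, and let $u_1,\dots,u_D$ be the standard basis of $\mathbb R^D$. A *block* consists of $N$ left items and $D$ right items in $\mathbb R^{1+D}$, given respectively by
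$$\frac{(1,\,X_i/\sqrt D)}{2\sqrt N}\quad(i\in[N]),\qquad\frac{(1,\,u_j)}{2\sqrt D}\quad(j\in[D]).$$
The kernel $L_0$ of a block has trace $1$, so $\det(I+L_0)\le e<3$. Left item $i$ and right item $j$ span squared volume $\omega_{ij}/(16ND)$, where
$$\omega_{ij}=4-\Big(1+\frac{X_{ij}}{\sqrt D}\Big)^2=3-\frac1D-\frac{2X_{ij}}{\sqrt D}\in[2,4].\tag{7}$$
The left–right pairs of a block thus have total weight at least $1/8$.

Let $A$ consist of $B$ copies of the block, placed in mutually orthogonal subspaces. For the $k$-DPP, take $B=2k+1$ and $\mu=P_A^k$. For the DPP, take $B=k$ and $\mu=P_A$, whose expected size is then at most $k$. In both cases, the weight of a set is the product of its weights in the blocks.

**Many blocks contribute a pair.** Call a block *good* for $S$ if $S$ contains exactly one of its left items and exactly one of its right items. We claim that each block is good with $\mu$-probability at least $1/192$.

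For the DPP, this probability is at least $(1/8)/\det(I+L_0)\ge1/24$.

For the $k$-DPP, let $h_r$ be the $r$th elementary symmetric polynomial of the eigenvalues of the other $2k$ blocks. These eigenvalues lie in $[0,1]$ and sum to $2k$. Therefore
$$(2k-r)h_r\le(r+1)h_{r+1}\le2k\,h_r .$$
This gives $h_0\le h_1\le\dots\le h_k\le2h_{k-1}\le8h_{k-2}$. The normalizing constant is
$$\sum_{r=0}^ke_r(L_0)\,h_{k-r}\le h_k\det(I+L_0)\le24h_{k-2}.$$
The sets for which the block is good have total weight at least $h_{k-2}/8$, which proves the claim.

The number $g$ of good blocks is at most $B$ and has mean at least $B/192$. Since $B\ge k$, it follows that
$$\Pr_\mu[g\ge k/384]\ge1/384.\tag{8}$$

**Extracting signs.** Let $Q$ be a rank-$\ell$ model with $2\ell\le\alpha D$. Factor its matrix as $\tilde L=\Phi\Psi^T$ with $\Phi,\Psi\in\mathbb R^{n\times\ell}$. Describe item $i$ by the vector $w_i=(\Phi_i,\Psi_i)\in\mathbb R^{2\ell}$. For $i\notin T$,
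$$\det\tilde L_{T\cup i,\,T\cup i}=\tilde L_{ii}\det\tilde L_{T,T}-\tilde L_{i,T}\operatorname{adj}(\tilde L_{T,T})\,\tilde L_{T,i}.\tag{9}$$
This is a quadratic polynomial in $w_i$ whose coefficients do not depend on $i$.

For each block $b$, apply Lemma 9 to the vectors $w_i$ of its left items, and call the resulting matrix $\phi^b$.

The *profile* of a set $S$ records which blocks are good, and which items $S$ contains in the other blocks. Sets with the same profile have the same size. They correspond to arbitrary choices of a pair $(i_b,j_b)\in[N]\times[D]$ in each good block $b$. Given $S$, draw independent signs $\xi_b$ with means $\phi^b_{i_bj_b}$, one for each good block. We now compare the laws of these signs given the profile.

*Under $\mu$, the signs are biased.* The pairs are independent, with probabilities proportional to $\omega_{ij}$. So the signs are independent. By (6) with $q=1$, the entries of $\phi^b$ sum to zero. Together with (5) and (7), this gives
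$$\mathbb E\xi_b=\frac{\sum_{i,j}\phi^b_{ij}\omega_{ij}}{\sum_{i,j}\omega_{ij}}=-\frac2{\sqrt D}\cdot\frac{\sum_{i,j}\phi^b_{ij}X_{ij}}{\sum_{i,j}\omega_{ij}}\le-\frac1{8\sqrt D}.$$

*Under $Q$, the signs are uniform.* Let $G$ be a nonempty set of good blocks. Then $\mathbb E\prod_{b\in G}\xi_b$ is proportional to
$$\sum_S\det(\tilde L_{S,S})\prod_{b\in G}\phi^b_{i_bj_b},$$
where the sum runs over the sets with the given profile. Choose $b\in G$, and sum first over $i_b$ with all other items fixed. By (9) and (6), this inner sum is zero. Every nonempty product of the signs therefore has mean zero, so their law is uniform. For profiles of $Q$-probability zero, we define the conditional law to be uniform.

**Bounding the distance.** Consider the hybrid law in which the profile is drawn from $\mu$ and the signs are uniform. It is within $d_{TV}(\mu,Q)$ of the joint law of profile and signs under $Q$. By the triangle inequality, it is within $2d_{TV}(\mu,Q)$ of their joint law under $\mu$. Lemma 10 and (8) now give
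$$2\,d_{TV}(\mu,Q)\ge\frac1{2\pi}\,\mathbb E_\mu\min\Big\{1,\frac{\sqrt g}{8\sqrt D}\Big\}\ge2c'\min\big\{1,\sqrt{k/D}\big\}$$
for an absolute constant $c'>0$.

Take $D=\lfloor c'^2k/\varepsilon^2\rfloor$. For $\varepsilon$ below a small absolute constant, we have $D\ge1/\alpha$ and $\varepsilon\le c'$. So $d_{TV}(\mu,Q)\ge\varepsilon$ for every model $Q$ of rank at most $\alpha D/2=\Omega(k/\varepsilon^2)$. The number of rows is $B(D^2+D)=O(k^3/\varepsilon^4)$. ∎

### A.3 Proof of Theorem 3(b)

Pad the matrix from part (a) with zero columns, and apply that part with error $2\varepsilon$. This gives $\ell=\Omega(k/\varepsilon^2)$.

For the other term we use the following result [26, 27], valid for $\varepsilon',\delta$ below an absolute constant. Suppose a random linear map $F:\mathbb R^{d'}\to\mathbb R^\ell$ satisfies $\Pr[\,|\|Fx\|^2-1|\le\varepsilon'\,]\ge1-\delta$ for every unit vector $x$. Then $\ell=\Omega(\min\{d',\log(1/\delta)/\varepsilon'^2\})$.

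Fix orthonormal vectors $v_1,\dots,v_k\in\mathbb R^d$. Let $\Pi$ project onto the orthogonal complement of $R^Tv_1,\dots,R^Tv_{k-1}$. On the orthogonal complement of $v_1,\dots,v_k$, define
$$Fx=\frac{\Pi R^Tx}{\|\Pi R^Tv_k\|},$$
with $F=0$ if the denominator vanishes.

For a unit vector $x$ in this subspace, let $A$ have the $k+1$ rows $\sqrt k\,v_1,\dots,\sqrt k\,v_{k-1},v_k,x$. Exactly two $k$-sets contain the first $k-1$ rows, and each has probability $k/(3k-1)\ge1/3$ under $P_A^k$.

If $d_{TV}(P_A^k,P^k_{AR})\le\varepsilon\le1/12$, both sets have positive probability under $P^k_{AR}$, and the ratio of these probabilities lies within $1\pm8\varepsilon$. This ratio is $\|Fx\|^2$. The cited result, with $d'=d-k$ and $\varepsilon'=8\varepsilon$, gives $\ell=\Omega(\log(1/\delta)/\varepsilon^2)$ for large $d$. Combining the two bounds proves the theorem. ∎
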